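# Output Consensus on Polynomially Growing References for Constrained Multi-agent Systems With Unbounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output consensus of heterogeneous linear agents with polyhedral state and input constraints and no common time index. A recent theorem of Han, Hou and Ong treats periodic references, with bounded delays that attain a known lower bound on every link. Here the exosystem may be any matrix with its spectrum on the unit circle. References may therefore be quasi-periodic or grow polynomially, provided that the constrained variables stay bounded along them and keep a positive margin. Delays and communication gaps may be unbounded. The lower bound has to be attained only once on each link of a strongly connected subnetwork that keeps delivering messages. For stabilizable agents with solvable regulator equations and initially feasible predictive controllers, the constraints always hold, the references agree exactly after finitely many steps, and the outputs then converge exponentially. With a deadbeat design, the outputs also agree in finite time. Two impossibility results show in what sense the spectral and delay conditions are necessary.

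## I. Introduction

Agents with different dynamics are usually synchronized through a shared exosystem. They negotiate its state, and each agent tracks the output of its own copy [2]. Under state and input constraints, the negotiated reference must be admissible for everyone, and the tracking controllers must remain feasible during the negotiation.

Constant references are covered by projected consensus [3], [4] and by distributed model predictive control (MPC) [5]. Reference governors handle Lyapunov stable exosystems [6] and, under input constraints, a particular class of unstable agent–reference pairs [7]. For unconstrained agents, known constant delays on acyclic graphs are compensated exactly in [8]. For a single constrained plant, offset-free MPC [9] allows general reference dynamics but presupposes feasibility. MPC with an artificial reference [10] stays feasible when the reference changes, and it has been extended to bounded references with arbitrary frequencies [11].

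The closest work is that of Han, Hou and Ong [1]. Their main result, Theorem 5, states asymptotic constrained output consensus over a switching network without a global time index. It assumes that the exosystem matrix satisfies $S^\rho=I$, that delays are bounded, and that every link attains a known minimal delay.

Two obstacles stand in the way of a more general result. First, the controllers of [1], [11] and the protocol of [1] rely on a weight $T\succ0$ with $S'TS=T$. No such weight exists if $S$ has a nontrivial Jordan block, so even motion at constant velocity is excluded. Second, a Jordan block amplifies any remaining disagreement, while a network with unbounded delays offers no convergence rate to offset this growth.

This paper removes both obstacles. Its contributions are as follows.

1. An MPC controller with any fixed horizon is given for every $S$ with spectrum on the unit circle. The reference must keep the constrained variables bounded and within tightened limits. The controller stays feasible under arbitrary switches among such references, and its artificial reference equals the true one a finite time after the last switch (Theorem 1).
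2. A protocol reaches exact agreement on a globally admissible reference in finite time under Assumption 1 below. This assumption needs no delay bound and no uniform connectivity (Theorem 2).
3. Together, they give the conclusions of [1, Theorem 5] under weaker assumptions, with exponential or finite-time convergence (Theorem 3). Theorem 4 shows what fails without the spectral or the delay condition.

Several tools are borrowed. The controller uses the artificial reference and the cost structure of [10], [1], constraint tightening as in [12], and a contraction constraint in the spirit of [13]. That constraint is built from a discrete version of Korobov's controllability function [14]. The protocol uses the delay estimator of [1], Lamport's maximum rule for clocks [15], and Haugazeau's projection step [16], which is circulated as in cutting-plane consensus [17]. The delay impossibility result adapts the shifting argument from clock synchronization [18], [19].

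*Notation:* $\mathbb N_a^b=\{a,\dots,b\}$ and $(a)_+=\max\{a,0\}$. The vector of ones is $\mathbf 1$, and vector inequalities are entrywise. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|x\|_T^2=x'Tx$. The Euclidean projection onto a closed convex set $\mathcal X$ is $\mathcal P_{\mathcal X}$.

## II. Preliminaries and Problem Formulation

There are $M\ge2$ agents with a common sampling period. Agent $i$ starts at an integer time $t_i$ and, for $t\ge t_i$, obeys

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t), \tag{1}$$

$$(x_i(t),u_i(t))\in\mathbb Z_i. \tag{2}$$

It measures $x_i(t)$ and knows its counter $\phi_i(t)=t-t_i$. It knows neither $t$ nor any start time.

Every agent broadcasts at each step. At time $t$, agent $i$ hears from a set $\mathcal N_i(t)\ni i$. From $j\in\mathcal N_i(t)$ it receives the message sent at time $t-\tau_i^j(t)\ge t_j$, where $\tau_i^i(t)=0$. The receiver can tell its incoming links apart. It also knows an integer $\underline\tau_i^j(t)$ with $0\le\underline\tau_i^j(t)\le\tau_i^j(t)$. Known delays are the case $\underline\tau_i^j(t)=\tau_i^j(t)$.

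The start times, neighbor sets, delays and lower bounds form a *schedule*. A *link* $j\to i$ is a pair that delivers at least one message. It is *persistent* if it delivers messages with arbitrarily late sending times. It is *tight* if $\tau_i^j(t)=\underline\tau_i^j(t)$ for at least one delivered message. The agents are not told which links have these properties.

The desired outputs are generated by

$$w(t+1)=Sw(t),\qquad y^r(t)=Q_ew(t),\qquad w(t)\in\mathbb R^p. \tag{3}$$

**Assumption 1.** The links that are both persistent and tight form a strongly connected graph on the $M$ agents.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable, and $K_i$ is chosen so that $A_i^{\rm c}=A_i+B_iK_i$ is Schur.

**Assumption 3.** Each $\mathbb Z_i$ is a possibly unbounded polyhedron with the origin in its interior, written $\mathbb Z_i=\{(x,u):H_i^xx+H_i^uu\le\mathbf 1\}$.

**Assumption 4.** All eigenvalues of $S$ have modulus one.

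**Assumption 5.** For each $i$ there are matrices $\Pi_i,\Gamma_i$, fixed from now on, with

$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q_e. \tag{4}$$

*Remark 1.* The assumptions of [1] imply these. In [1], the links that occur infinitely often form a strongly connected graph. They are persistent because delays are bounded, and tight by Assumption 7 there. Periodicity implies Assumption 4, and the rank condition of [1] implies (4). Eigenvalues inside the unit circle generate vanishing signals and can be deleted from $S$.

Each agent has an arbitrary *proposal* $w_i^0\in\mathbb R^p$, which stands for the trajectory $S^{t-t_i}w_i^0$. The objective is to satisfy (2) and to drive all outputs to one output of (3). Since always choosing $w=0$ would achieve this, the common reference is also required to be close to one of the proposals, in the sense of (22) below.

## III. MPC for Tracking Polynomially Growing References

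This section concerns one agent. The index $i$ is dropped except in $t_i$, and $A_{\rm c}=A+BK$.

### A. Admissible References

Let $F=H^x+H^uK$ and $G=H^x\Pi+H^u\Gamma$. Along a solution of (3), put $e=x-\Pi w$ and $u=Ke+\Gamma w+v$. By (4), the dynamics and constraints become

$$e(t+1)=A_{\rm c}e(t)+Bv(t),\qquad Fe(t)+H^uv(t)+Gw(t)\le\mathbf 1, \tag{5}$$

and $y-Q_ew=Ce$. Define

$$\begin{aligned}
\mathcal W&=\{w:\ \sup\nolimits_{k\ge0}\|GS^kw\|<\infty\},\\
\mathcal U&=\{w:\ GS^kw=0\ \ \forall k\ge0\},\\
\mathcal R&=\{w\in\mathcal W:\ GS^kw\le\mathbf 1\ \ \forall k\ge0\}.
\end{aligned} \tag{6}$$

The elements of $\mathcal R$ are called *admissible*. The subspace $\mathcal U$ consists of the references that the constraints do not see. The definitions give $S\mathcal W=\mathcal W$, $S\mathcal U=\mathcal U$, $S\mathcal R\subseteq\mathcal R$ and $\mathcal R+\mathcal U=\mathcal R$. The set $\mathcal R$ is closed and convex and contains $0$.

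The constraints are called *two-sided* if $H^xx+H^uu$ is bounded on $\mathbb Z$, as in the example of [1]. In that case the requirement $w\in\mathcal W$ in (6) is redundant. It is also redundant for every Lyapunov stable $S$.

**Lemma 1.** There are $g>0$ and a quadratic seminorm $\|\cdot\|_\Omega$ on $\mathcal W$, with kernel $\mathcal U$, such that for all $w\in\mathcal W$ and $k\ge0$,

$$\|GS^kw\|_\infty\le g\|w\|,\qquad \|Sw\|_\Omega=\|w\|_\Omega,\qquad \|w-\mathcal P_{\mathcal U}(w)\|\le\|w\|_\Omega .$$

If the constraints are two-sided, $\|\cdot\|_\Omega$ is bounded on $\mathcal R$.

*Proof.* Write $GS^kw=\sum_\omega\omega^kf_\omega(k)$. The sum runs over the distinct eigenvalues of $S$, and the vector polynomials $f_\omega$ depend linearly on $w$. For constant vectors $a_\omega$, the Cesàro mean of $\|\sum_\omega\omega^ka_\omega\|^2$ is $\sum_\omega\|a_\omega\|^2$. Applied to the coefficients of the highest power of $k$, this shows that $GS^kw$ is unbounded unless every $f_\omega$ is constant.

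Hence all $f_\omega$ are constant when $w\in\mathcal W$, which gives $g$. On $\mathcal W$, the Cesàro mean of $\|GS^kw\|^2$ is the quadratic form $\sum_\omega\|f_\omega\|^2$. This form is $S$-invariant and vanishes exactly on $\mathcal U$. It is bounded on $\mathcal R$ in the two-sided case. Its square root and $\|w-\mathcal P_{\mathcal U}(w)\|$ are both norms on $\mathcal W/\mathcal U$, so a multiple of the former dominates the latter. ∎

### B. Progress Sets

The mismatch $\delta$ between the artificial and the true reference evolves under $S$ and may grow. It will be removed by corrections of size at most $\eta>0$, where $\eta$ is fixed in Section III-C. The part seen by the constraints is removed first. The remainder lies in $\mathcal U$, where corrections cannot affect admissibility.

Suppose $\mathcal U\ne\{0\}$, and use orthonormal coordinates on $\mathcal U$. Let $S_0$ be the restriction of $S$ to $\mathcal U$, and let $\Psi=(S_0^{-1})'$. Set $Y_0=0$ and, for $h\ge1$,

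$$Y_h=\sum_{k=0}^{h-1}(h-k)(\Psi^k)'\Psi^k=hI+\Psi'Y_{h-1}\Psi. \tag{7}$$

Let $\Psi=E\Lambda E^{-1}$ be a complex Jordan decomposition whose largest block has size $\beta$. Put $\kappa=(2^{\beta+1}\beta\|E\|\|E^{-1}\|)^{-1}$.

**Lemma 2.** $Y_h\succeq\kappa^2h^2I$ for all $h\ge1$.

*Proof.* Let $f$ be a complex polynomial of degree less than $\beta$. Its $\beta$th difference with step $k$ vanishes, so

$$f(0)=\sum_{a=1}^\beta(-1)^{a+1}\binom\beta a f(ak),\qquad |f(0)|^2\le4^\beta\sum_{a=1}^\beta|f(ak)|^2 .$$

Sum the inequality over $k=0,\dots,\lfloor h/(2\beta)\rfloor$. There are at least $h/(2\beta)$ values of $k$. Each index $l=ak$ is at most $h/2$ and occurs at most $\beta$ times. Since $h-l\ge h/2$ for these indices,

$$\sum_{l=0}^{h-1}(h-l)|f(l)|^2\ge\frac{h^2}{4^{\beta+1}\beta^2}|f(0)|^2 .$$

Each entry of $\Lambda^lE^{-1}\xi$ has the form $\omega^lf(l)$, with $|\omega|=1$ and such an $f$. Summing over the entries, and using $\|\Psi^l\xi\|\ge\|\Lambda^lE^{-1}\xi\|/\|E^{-1}\|$ and $\|E^{-1}\xi\|\ge\|\xi\|/\|E\|$, gives $\xi'Y_h\xi\ge\kappa^2h^2\|\xi\|^2$. ∎

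Define the ellipsoids

$$\mathcal C_h=\{Y_h\xi:\ \xi'Y_h\xi\le\kappa^2\eta^2\}\subseteq\mathcal U, \tag{8}$$

so that $\mathcal C_0=\{0\}$. If $\mathcal U=\{0\}$, take $\kappa=1$ and all $\mathcal C_h=\{0\}$. For $\delta\in\mathcal U$, let $h(\delta)$ be the least $h\ge0$ with $\delta\in\mathcal C_h$. Lemma 2 gives $\delta'Y_h^{-1}\delta\le\|\delta\|^2/(\kappa h)^2$, and hence

$$h(\delta)\le\lceil\|\delta\|/(\kappa^2\eta)\rceil. \tag{9}$$

The *progress set* of $\delta\in\mathcal W$ is the closed convex set

$$\mathcal D(\delta)=\begin{cases}
\{d\in\mathcal W:\ \|d\|_\Omega\le(\|\delta\|_\Omega-\eta)_+,\ \|d\|\le\|\delta\|\},&\delta\notin\mathcal U,\\
S^{-1}\mathcal C_{(h(\delta)-1)_+},&\delta\in\mathcal U.
\end{cases} \tag{10}$$

**Lemma 3.** For every $\delta\in\mathcal W$ there are $d\in\mathcal D(\delta)$ and $\alpha\in[0,1]$ with $\|d-\delta\|\le\eta$ and $d\in\alpha\delta+\mathcal U$.

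*Proof.* If $\delta\notin\mathcal U$, take $s=\min\{1,\eta/\|\delta\|_\Omega\}$, $\alpha=1-s$ and $d=\delta-s(\delta-\mathcal P_{\mathcal U}(\delta))$. Then $d\in\alpha\delta+\mathcal U$, so $\|d\|_\Omega=(\|\delta\|_\Omega-\eta)_+$. Orthogonality gives $\|d\|\le\|\delta\|$, and Lemma 1 gives $\|d-\delta\|\le s\|\delta\|_\Omega\le\eta$.

If $\delta\in\mathcal U$, take $\alpha=1$. For $\delta=0$ take $d=0$. Otherwise let $h=h(\delta)$, $\xi=Y_h^{-1}\delta$ and $d=\delta-h\xi\in\mathcal U$. By Lemma 2,

$$\|d-\delta\|^2=h^2\|\xi\|^2\le\xi'Y_h\xi/\kappa^2\le\eta^2 .$$

By (7), $S_0d=Y_{h-1}\Psi\xi$ and $(\Psi\xi)'Y_{h-1}(\Psi\xi)\le\xi'Y_h\xi\le\kappa^2\eta^2$. Thus $Sd\in\mathcal C_{h-1}$. ∎

### C. MPC Controller

Choose a horizon $N\ge1$, a factor $\lambda\in(0,1)$ and a radius $r>0$. Choose a quadratic norm $|\cdot|$ and $\gamma<1$ with $|A_{\rm c}e|\le\gamma|e|$ for all $e$. Take $k_0\ge1$ such that $\|FA_{\rm c}^{k_0}e\|_\infty\le(1-\lambda)/2$ whenever $|e|\le r$, and put $b=(1-\lambda)/(2k_0)$. The terminal set is

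$$\mathcal O=\{(e,w):\ |e|\le r,\ \ FA_{\rm c}^ke+GS^kw\le(1-kb)\mathbf 1\ \ \forall k\in\mathbb N_0^{k_0-1}\}. \tag{11}$$

Fix $\eta>0$ so small that $\|\nu\|\le\eta$ implies

$$|\Pi S^N\nu|\le(1-\gamma)r,\qquad \|(GS^k-FA_{\rm c}^k\Pi)S^N\nu\|_\infty\le b\quad\forall k\in\mathbb N_0^{k_0-1}. \tag{12}$$

**Lemma 4.** If $(e,w)\in\mathcal O$, $w\in\lambda\mathcal R$ and $\|\nu\|\le\eta$, then $(A_{\rm c}e-\Pi S^N\nu,\ Sw+S^N\nu)\in\mathcal O$.

*Proof.* The norm bound follows from (12). The inequality in (11) also holds for $k=k_0$, because $(1-\lambda)/2+\lambda=1-k_0b$. For the new pair and $k<k_0$, its left side is

$$FA_{\rm c}^{k+1}e+GS^{k+1}w+(GS^k-FA_{\rm c}^k\Pi)S^N\nu\le(1-(k+1)b)\mathbf 1+b\mathbf 1 .\qquad∎$$

Let $T\succ0$, $R\succ0$ and $Q\succeq0$ be arbitrary, and let $P$ solve $A_{\rm c}'PA_{\rm c}-P+Q=0$. At time $t$ the controller is given a reference $w(t)\in\lambda\mathcal R$. Its decision variables are an artificial reference $\bar w$ and inputs $u(0|t),\dots,u(N-1|t)$. The states $x(k|t)$ follow (1) from $x(0|t)=x(t)$. Write

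$$e(k|t)=x(k|t)-\Pi S^k\bar w,\qquad v(k|t)=u(k|t)-Ke(k|t)-\Gamma S^k\bar w .$$

Problem $\mathbb P(t)$ is to minimize

$$\|\bar w-w(t)\|_T^2+\sum_{k=0}^{N-1}\big(\|e(k|t)\|_Q^2+\|v(k|t)\|_R^2\big)+\|e(N|t)\|_P^2 \tag{13}$$

subject to

$$(x(k|t),u(k|t))\in\mathbb Z\quad\forall k\in\mathbb N_0^{N-1}, \tag{14a}$$

$$\bar w\in\lambda\mathcal R,\qquad (e(N|t),S^N\bar w)\in\mathcal O, \tag{14b}$$

$$\bar w-w(t)\in\mathcal D(\delta(t)),\qquad\text{where }\ \delta(t)=S\bar w^*(t-1)-w(t). \tag{14c}$$

Stars mark optimal values, and (14c) is omitted at $t=t_i$. The applied input is $u(t)=u^*(0|t)$. The feasible set is closed and convex, and the cost is strongly convex in $(\bar w,v)$. A feasible problem therefore has a unique solution.

**Theorem 1.** Let Assumptions 2–5 hold, let $\mathbb P(t_i)$ be feasible, and let $w(t)\in\lambda\mathcal R$ be an arbitrary sequence.

(i) (Feasibility) $\mathbb P(t)$ is feasible and (2) holds for all $t\ge t_i$.

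Suppose further that, for some $t_0>t_i$, $w(t+1)=Sw(t)$ for all $t\ge t_0$.

(ii) (Finite settling) $\bar w^*(t)=w(t)$ for all $t\ge t_0+n_1+n_2$, where

$$n_1=\left\lceil\frac{\|\delta(t_0)\|_\Omega}{\eta}\right\rceil,\qquad n_2=\left\lceil\frac{\|S\|^{n_1}\|\delta(t_0)\|}{\kappa^2\eta}\right\rceil. \tag{15}$$

(iii) (Tracking) $x(t)-\Pi w(t)\to0$ exponentially. If $Q=0$ and $A_{\rm c}$ is nilpotent, then $x(t)=\Pi w(t)$ for all large $t$.

*Proof.* See the Appendix. ∎

*Remark 2.* For two-sided constraints, Lemma 1 bounds $n_1$ by a constant. The settling time in (ii) is then $O(1+\|\delta(t_0)\|)$ for Jordan blocks of any size, although the constant is conservative. This order cannot be lowered in general, since an integrator with bounded input needs a time proportional to the distance it has to cover.

## IV. Consensus Protocol

### A. Delay Estimation

Every message carries the counter of its sender. For $j\in\mathcal N_i(t)$, agent $i$ computes, as in [1],

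$$\begin{aligned}
\Delta_i^j(t)&=\phi_i(t)-\phi_j(t-\tau_i^j(t)),\\
o_i^j(t)&=\min\{\Delta_i^j(s)-\underline\tau_i^j(s):\ s\le t,\ j\in\mathcal N_i(s)\},\\
\hat\tau_i^j(t)&=\Delta_i^j(t)-o_i^j(t).
\end{aligned} \tag{16}$$

Since $\Delta_i^j(t)=\tau_i^j(t)+t_j-t_i$, the error $\tau_i^j(t)-\hat\tau_i^j(t)$ is the smallest value of $\tau_i^j-\underline\tau_i^j$ among the messages delivered so far. Hence

$$0\le\hat\tau_i^j(t)\le\tau_i^j(t). \tag{17}$$

Call a message *exact* if $\hat\tau_i^j(t)=\tau_i^j(t)$. On a tight link, all deliveries from some time on are exact.

Time is divided into rounds for the analysis. A *chain* is a sequence of exact messages in which each message after the first is sent by the receiver of the previous one, strictly after receiving it. Let $\theta_0=\max_it_i$. Let $\theta_{n+1}$ be the least integer such that every ordered pair of distinct agents is joined by a chain sent and received within $[\theta_n,\theta_{n+1})$. Assumption 1 makes every $\theta_n$ finite.

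### B. Finite-Time Agreement

Agent $i$ chooses $\mu_i\in(0,\lambda_i)$. Let

$$\mathcal R^\mu=\bigcap\nolimits_j\mu_j\mathcal R_j,\qquad \mathcal H(z,\zeta)=\{\xi:\ (z-\zeta)'(\xi-\zeta)\le0\}.$$

Order $\mathbb R^p$ by Euclidean norm, with ties broken lexicographically. Any other fixed total order would also work.

Agent $i$ stores and broadcasts a proposal $z_i$, an estimate $c_i$ of its age, a subspace $\mathcal V_i$ and a candidate $\zeta_i$. At $t_i$ these are $w_i^0$, $0$, $\mathcal W_i$ and $\mathcal P_{\mu_i\mathcal R_i}(w_i^0)$. In the update below, $j$ ranges over $\mathcal N_i(t)$, a tilde marks a received value, and a plus marks a value at $t+1$:

$$z_i^+=\max_j\tilde z_j,\qquad c_i^+=1+\max_{j:\,\tilde z_j=z_i^+}\big(\tilde c_j+\hat\tau_i^j(t)\big),\qquad \mathcal V_i^+=\bigcap_j\tilde{\mathcal V}_j. \tag{18}$$

Next, the agent compares $\mathcal P_{\mathcal V_i^+}(z_i^+)$ with all $\tilde\zeta_j$ for which $(\tilde z_j,\tilde{\mathcal V}_j)=(z_i^+,\mathcal V_i^+)$. A point *ranks higher* if it is farther from $z_i^+$, with ties broken by the fixed order. With $\hat\zeta$ the highest of these points,

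$$\zeta_i^+=\begin{cases}\hat\zeta,&\hat\zeta\in\lambda_i\mathcal R_i,\\ \mathcal P_{\mathcal V_i^+\cap\,\mu_i\mathcal R_i\,\cap\,\mathcal H(z_i^+,\hat\zeta)}(z_i^+),&\text{otherwise.}\end{cases} \tag{19}$$

The second case is called a *cut*. The reference of agent $i$ is

$$w_i(t)=S^{c_i(t)}\zeta_i(t). \tag{20}$$

Two elementary facts will be used. A nonempty closed convex set $\mathcal X$ lies in $\mathcal H(z,\mathcal P_{\mathcal X}(z))$. Also, expanding the square gives

$$\xi\in\mathcal H(z,\zeta)\ \Longrightarrow\ \|z-\zeta\|^2+\|\zeta-\xi\|^2\le\|z-\xi\|^2. \tag{21}$$

Let $z^*=\max_iw_i^0$, and let $\ell$ be an earliest-starting agent with $w_\ell^0=z^*$. Put

$$D=\|z^*-\mathcal P_{\mathcal R^\mu}(z^*)\|,\qquad \sigma=\min_i\frac{\lambda_i-\mu_i}{g_i},\qquad L=\lfloor D^2/\sigma^2\rfloor+1 .$$

**Theorem 2.** Let Assumptions 1 and 3–5 hold. Protocol (16), (18)–(20) has the following properties.

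(i) $w_i(t)\in\lambda_i\mathcal R_i$ for all $i$ and $t\ge t_i$.

(ii) There is $\zeta^*\in\bigcap_j\lambda_j\mathcal R_j$ such that $w_i(t)=S^{t-t_\ell}\zeta^*$ for all $i$ and all $t\ge\theta_{2L+1}$.

(iii) For all $\xi\in\mathcal R^\mu$,

$$\|w_\ell^0-\zeta^*\|^2+\|\zeta^*-\xi\|^2\le\|w_\ell^0-\xi\|^2. \tag{22}$$

In particular, $\zeta^*=w_\ell^0$ if $w_\ell^0\in\mathcal R^\mu$.

*Proof.* *Step 1: invariants.* Let $\mathcal V^*=\bigcap_j\mathcal W_j$, so that $0\in\mathcal R^\mu\subseteq\mathcal V^*$. We claim that at all times

$$\mathcal V^*\subseteq\mathcal V_i\subseteq\mathcal W_i,\qquad \zeta_i\in\mathcal V_i\cap\lambda_i\mathcal R_i,\qquad \mathcal R^\mu\subseteq\mathcal H(z_i,\zeta_i). \tag{23}$$

This holds at $t_i$. Suppose it holds for all values used in an update. The first property is preserved by (18). Every point compared, and hence $\hat\zeta$, lies in $\mathcal V_i^+$ and satisfies $\mathcal R^\mu\subseteq\mathcal H(z_i^+,\hat\zeta)$. This proves (23) when there is no cut. In a cut, the set in (19) is closed and convex and contains $\mathcal R^\mu$. The projection thus exists, and (23) follows again. Since $c_i\ge0$ and $S\mathcal R_i\subseteq\mathcal R_i$, property (i) holds.

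In a cut, $\hat\zeta\in\mathcal W_i\setminus\lambda_i\mathcal R_i$. Some entry of some $G_iS^k\hat\zeta$ therefore exceeds $\lambda_i$, while the same entry of $G_iS^k\zeta_i^+$ is at most $\mu_i$. Lemma 1 gives $\|\zeta_i^+-\hat\zeta\|\ge\sigma$. By (21),

$$\|z_i^+-\zeta_i^+\|^2\ge\|z_i^+-\hat\zeta\|^2+\sigma^2. \tag{24}$$

*Step 2: proposals, ages and subspaces.* By (17), (18) and induction, $c_i(t)\le t-t_\ell$ whenever $z_i(t)=z^*$. Agent $\ell$ starts with $(z_\ell,c_\ell)=(z^*,t-t_\ell)$. An agent with this property keeps it and passes it on through every exact message. Intersections of subspaces also propagate along chains. Hence, for all $i$ and $t\ge\theta_1$,

$$z_i(t)=z^*,\qquad c_i(t)=t-t_\ell,\qquad \mathcal V_i(t)=\mathcal V^* .$$

*Step 3: candidates.* Once an agent holds $(z^*,\mathcal V^*)$, it keeps this pair, and the rank of its candidate never decreases. Thus the candidate in any message carrying $(z^*,\mathcal V^*)$, however old, ranks no higher than the current candidate of its sender. From $\theta_1$ on, the candidates in all other messages are ignored. The point $\mathcal P_{\mathcal V^*}(z^*)$ has the lowest rank in $\mathcal V^*$.

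For $n\ge1$, let $\zeta^{(n)}$ be the highest candidate held at $\theta_n$, and let $m_n=\|z^*-\zeta^{(n)}\|^2$. By (21) and (23), $m_n\le D^2$. From $\theta_{n+1}$ on, every agent holds a candidate of rank at least that of $\zeta^{(n)}$. By (24), a cut during $[\theta_{n+1},\theta_{n+2})$ therefore implies $m_{n+2}\ge m_n+\sigma^2$. Since $L\sigma^2>D^2$, some round $[\theta_n,\theta_{n+1})$ with $n\in\{2,4,\dots,2L\}$ contains no cut.

In that round no candidate above $\zeta^*:=\zeta^{(n)}$ is created or adopted. Hence all agents hold $\zeta^*$ at $\theta_{n+1}$. By (23), $\zeta^*$ lies in every $\lambda_j\mathcal R_j$. It is therefore selected and accepted at every later update. With Step 2 this proves (ii). Property (iii) follows from (21) and (23). ∎

*Remark 3.* A message contains two vectors in $\mathbb R^p$, two integers and a subspace of $\mathbb R^p$. The subspace can be omitted if every $\mathcal W_i=\mathbb R^p$, as for periodic $S$. No agent needs $M$, a delay bound or the model of another agent. Unlike the averaging protocol of [1], this protocol selects one proposal and corrects it. By (22), the result is at least as close to that proposal as any point of $\mathcal R^\mu$.

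### C. Overall Algorithm

**Algorithm 1.** At each time $t\ge t_i$, agent $i$ performs three steps.

1. Form $w_i(t)$ by (20), solve $\mathbb P_i(t)$ and apply its first input.
2. Broadcast $(z_i,c_i,\mathcal V_i,\zeta_i,\phi_i)$.
3. Process the arriving messages by (16), (18) and (19).

**Theorem 3 (main result).** Let Assumptions 1–5 hold, and let each $\mathbb P_i(t_i)$ be feasible. Then Algorithm 1 has the following properties, for all proposals and all $i$.

(i) $(x_i(t),u_i(t))\in\mathbb Z_i$ and $w_i(t)\in\lambda_i\mathcal R_i$ for all $t\ge t_i$.

(ii) $w_i(t)=w^*(t):=S^{t-t_\ell}\zeta^*$ for all $t\ge\theta_{2L+1}$, where $\zeta^*\in\bigcap_j\lambda_j\mathcal R_j$ satisfies (22).

(iii) There are $a>0$ and $\varrho\in(0,1)$, which may depend on the initial data and the schedule, such that

$$\|y_i(t)-Q_ew^*(t)\|\le a\varrho^{\,t-\theta_{2L+1}}\qquad\forall t\ge\theta_{2L+1}.$$

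(iv) If every $Q_j=0$ and every $A_j^{\rm c}$ is nilpotent, then $y_i(t)=Q_ew^*(t)$ for all large $t$. Such gains exist for controllable agents.

*Proof.* Theorem 2 gives (ii) and the inclusion for $w_i(t)$. Theorem 1 then applies to each agent with $t_0=\theta_{2L+1}$. The remaining claims follow from it, since $y_i-Q_ew_i=C_i(x_i-\Pi_iw_i)$. ∎

*Remark 4.* Under the assumptions of [1], take $\lambda_i=1-\epsilon_i$, where $\epsilon_i$ is the tightening used there. By [1, Lemma 4], the set $\mathcal R_\infty^i$ of that paper equals $\lambda_i\mathcal R_i$ and contains every feasible artificial reference. In the coordinates (5), the terminal set of [1] is

$$F_i(A_i^{\rm c})^ke+G_iS^kw\le\lambda_i\mathbf 1\quad\forall k\ge0 .$$

This implies the linear inequalities in (11). Thus every initial state that is feasible in [1] is feasible here with the same gain and horizon, once the local parameter $r_i$ is large enough. As $w^*$ is then periodic, Theorem 3 yields every conclusion of [1, Theorem 5]. The price is one stored vector in the controller, up to three convex quadratic constraints in the program, and a longer message.

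### D. Necessity of the Conditions

A *local algorithm* is a deterministic rule by which each agent computes its inputs and messages from its own data and from what it has previously received, indexed by its own counter.

**Theorem 4.**

(i) Let $(Q_e,S)$ be observable, and let $S$ have an eigenvalue $\omega$ with $|\omega|>1$. Then there are two agents satisfying Assumptions 2, 3 and 5, with initial states $x_i(0)\in\Pi_i(\lambda_i\mathcal R_i)$, such that $y_1-y_2$ is unbounded for all inputs satisfying (2).

(ii) Consider a schedule whose tight links do not form a strongly connected graph. There is a second schedule with the same links, the same persistent links and the same lower bound on each message, in which start times and delays differ by at most one. If a local algorithm achieves $y_i(t)-y_j(t)\to0$ for all $i,j$ under both schedules from the same initial data, then $y_i(t+1)-y_i(t)\to0$ for all $i$.

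*Proof.* (i) This is the classical obstruction for bounded inputs. Take $A_i=S$, $B_i=I$, $C_i=Q_e$ and the constraint $\|u_i\|_\infty\le1$. With $\Pi_i=I$ and $\Gamma_i=0$, we have $\mathcal R_i=\mathbb R^p$. Let $\psi'S=\omega\psi'$ with $\psi\neq0$, and let $d=x_1-x_2$. Then

$$|\psi'd(t+1)|\ge|\omega|\,|\psi'd(t)|-2\|\psi\|_1 .$$

Hence $d$ is unbounded if $|\psi'd(0)|>2\|\psi\|_1/(|\omega|-1)$. By observability, $d(t)$ is a fixed linear function of the values of $y_1-y_2$ and $u_1-u_2$ on $[t,t+p-1]$. The inputs are bounded, so $y_1-y_2$ is not.

(ii) There is a nonempty proper set $\mathcal I$ of agents with no tight link leaving it. Postpone the start, the transmissions and the receptions of every agent in $\mathcal I$ by one step. Delays into $\mathcal I$ increase by one, and delays out of $\mathcal I$ decrease by one. The latter still respect their lower bounds, since those links are not tight. All other delays are unchanged.

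By induction, each agent has the same history under both schedules as a function of its counter. The outputs under the second schedule are therefore $y_i(t-1)$ for $i\in\mathcal I$ and $y_j(t)$ for $j\notin\mathcal I$. Consensus under both gives $y_i(t)-y_j(t)\to0$ and $y_i(t-1)-y_j(t)\to0$. Subtracting proves the claim for $i\in\mathcal I$, and consensus extends it to all agents. ∎

*Remark 5.* Consider the class of schedules whose links are all persistent and form a strongly connected graph. By (ii), a local algorithm that achieves consensus on this whole class can sustain a ramp or an oscillation only when Assumption 1 holds.

This limit is attained if the agents have distinct identifiers and also flood the table of all $o_i^j$ by entrywise minimum. Each $o_i^j$ is a non-increasing integer bounded below by $t_j-t_i$, with eventual equality exactly on tight links. The tables thus become constant and equal in finite time. In the final table, Assumption 1 holds if and only if some closed walk through all agents has sum zero. Let each agent pass $0$ to its controller, in place of (20), while its table fails this test. By Theorems 1 and 2, under Assumptions 2–5 and initial feasibility, output consensus then holds on the whole class. The limit is $Q_ew^*$ whenever Assumption 1 holds.

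## V. Examples

Both examples are analytical.

**Example 1 (a ramp with an aperiodic oscillation).** Let

$$S=\operatorname{diag}\left(\begin{bmatrix}1&1\\0&1\end{bmatrix},\begin{bmatrix}\cos1&-\sin1\\ \sin1&\cos1\end{bmatrix}\right),\qquad Q_e=\begin{bmatrix}1&0&1&0\end{bmatrix}.$$

Agent 1 is the integrator $y^+=y+u$ with $|u|\le2$. Agents 2 and 3 are double integrators $y^+=y+\upsilon$, $\upsilon^+=\upsilon+u$, with $|\upsilon|\le1$ and $|u|\le0.5$.

Write $s=2\sin(1/2)$, let $\chi$ be the second entry of $w$, and let $\varsigma$ be the norm of its last two entries. The rotation has dense orbits on circles, so

$$\mathcal R_1=\{|\chi|+s\varsigma\le2\},\qquad \mathcal R_2=\mathcal R_3=\{|\chi|+s\varsigma\le1,\ s^2\varsigma\le0.5\}.$$

Each $\mathcal U_i$ is the first coordinate axis, and $Y_h=h(h+1)/2$. Each $\mathbb P_i(t)$ is a second-order cone program, and it is initially feasible for an agent at rest at any position.

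Let all lower bounds be zero. Each link of the ring $1\to2\to3\to1$ delivers one undelayed message. Afterwards it delivers only the messages sent at times $4^k$, each with delay $4^k$. A further link $2\to1$ always has delay $5$. Assumption 1 holds, whereas Assumptions 2, 5 and 7 of [1] fail.

Take $\mu_i=0.9$ and $\lambda_i=0.95$, and suppose the greatest proposal is $[1000\ \ 0.4\ \ 0.4\ \ 0]'$. It lies in $\mathcal R^\mu$. By Theorem 3, the constraints hold and all outputs converge to

$$1000+0.4(t-t_\ell)+0.4\cos(t-t_\ell).$$

**Example 2 (agent-dependent weights).** Theorem 3 allows arbitrary weights $T_i\succ0$. The statement of [1] also allows the weights to differ among agents, but it uses them in the projections, and this can cause divergence.

Take two agents with $A_i=K_i=0$ and $S=Q_e=B_i=C_i=I_2$, no delays, and averaging weights $1/2$. Bound the $i$th entries of $x_i$ and $u_i$ so that $\mathcal R_\infty^i=\{w:|[w]_i|\le1\}$, where $[w]_i$ is the $i$th entry of $w$. Let

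$$T_1=\begin{bmatrix}10&3\\3&1\end{bmatrix},\qquad T_2=\begin{bmatrix}1&3\\3&10\end{bmatrix}.$$

For $s>1$, the two weighted projections of $(s,s)$ are $(1,4s-3)$ and $(4s-3,1)$. Starting from $(1,3)$ and $(3,1)$, the protocol of [1] gives

$$w_1(t)=(1,\,1+2^{t+1}),\qquad w_2(t)=(1+2^{t+1},\,1).$$

Theorem 5 of [1] should therefore be read with a common weight, as in the simulations of that paper.

## VI. Conclusion

Constrained output consensus without a global time index requires neither periodic references nor bounded delays. A progress constraint replaces the invariant weight in the MPC problem, and finite-time agreement prevents Jordan blocks from amplifying residual disagreement. Under Assumptions 1–5 and initial feasibility, the outputs converge exponentially, or in finite time with a deadbeat design.

The analysis assumes exact models and exact arithmetic. For incommensurate frequencies, $\mathcal R_i$ is convex but need not be polyhedral. References that touch the constraint boundary, and references along which a one-sided constrained variable diverges, are not covered.

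## Appendix: Proof of Theorem 1

(i) Suppose $\mathbb P(t)$ is feasible. Then (2) holds at $t$ by (14a). Put $e_N=e^*(N|t)$ and $w_N=S^N\bar w^*(t)\in\lambda\mathcal R$.

Apply Lemma 3 to $\delta(t+1)\in\mathcal W$ to obtain $d$ and $\alpha$, and set $\bar w^\dagger=w(t+1)+d$. Then (14c) holds at $t+1$. By convexity and $\mathcal R+\mathcal U=\mathcal R$,

$$\bar w^\dagger\in(1-\alpha)w(t+1)+\alpha S\bar w^*(t)+\mathcal U\subseteq\lambda\mathcal R .$$

Moreover, $\nu=\bar w^\dagger-S\bar w^*(t)=d-\delta(t+1)$ satisfies $\|\nu\|\le\eta$.

At time $t+1$, use the inputs

$$u^*(1|t),\ \dots,\ u^*(N-1|t),\ Ke_N+\Gamma w_N .$$

The first $N-1$ state–input pairs were feasible at time $t$. The last pair is feasible because (11) with $k=0$ gives $Fe_N+Gw_N\le\mathbf 1$. By (4), the final state is $A_{\rm c}e_N+\Pi Sw_N$. The terminal pair associated with $\bar w^\dagger$ is thus

$$(A_{\rm c}e_N-\Pi S^N\nu,\ Sw_N+S^N\nu),$$

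which lies in $\mathcal O$ by Lemma 4. Hence $\mathbb P(t+1)$ is feasible, and (i) follows by induction.

(ii) For $t\ge t_0$,

$$\delta(t+1)=S(\bar w^*(t)-w(t))\in S\mathcal D(\delta(t)).$$

While $\delta(t)\notin\mathcal U$, Lemma 1 and (10) give

$$\|\delta(t+1)\|_\Omega\le(\|\delta(t)\|_\Omega-\eta)_+,\qquad \|\delta(t+1)\|\le\|S\|\,\|\delta(t)\| .$$

So $\delta$ enters $\mathcal U$ within $n_1$ steps. Since $\|S\|\ge1$, its norm at that time is at most $\|S\|^{n_1}\|\delta(t_0)\|$, and (9) gives $h(\delta)\le n_2$.

From then on, $\delta(t+1)\in\mathcal U$ and $h(\delta(t+1))\le(h(\delta(t))-1)_+$. Hence $\delta(t)=0$ for $t\ge t_0+n_1+n_2$. As $\mathcal D(0)=\{0\}$, constraint (14c) forces $\bar w^*(t)=w(t)$.

(iii) Let $t\ge t_0+n_1+n_2$. Write $e(t)=x(t)-\Pi w(t)$ and $v(t)=v^*(0|t)$, so that (5) holds. The candidate in (i) now has $\nu=0$, and its last value of $v$ is zero. By the Lyapunov equation for $P$, the optimal cost satisfies

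$$0\le J^*(t+1)\le J^*(t)-\|e(t)\|_Q^2-\|v(t)\|_R^2 .$$

Therefore $v(t)\to0$. Since $A_{\rm c}$ is Schur, $e(t)\to0$.

Consider the minimizer of (13) over $v$, with $\bar w=w(t)$ fixed and no other constraints. It is a fixed linear function of $e(t)$, and so are its predicted errors. We have $GS^kw(t)\le\lambda\mathbf 1$ for all $k\ge0$. The right sides of the linear inequalities in (5) and (11) are at least $(1+\lambda)/2>\lambda$, and $r>0$. This minimizer is therefore feasible, and hence optimal, whenever $e(t)$ lies in a fixed neighborhood of the origin.

For large $t$, the error thus obeys a linear time-invariant recursion. A solution of such a recursion that tends to zero does so exponentially. If $Q=0$, then $P=0$ and the minimizer is $v=0$. The recursion is then $e(t+1)=A_{\rm c}e(t)$, which reaches zero in finitely many steps when $A_{\rm c}$ is nilpotent. ∎

## References

[1] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

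[2] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] P. Lin and W. Ren, "Constrained consensus in unbalanced networks with communication delays," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[6] C. J. Ong, D. W. Djamari, and B. Hou, "A governor approach for consensus of heterogeneous systems with constraints under a switching network," *Automatica*, vol. 122, 2020.

[7] C. J. Ong and B. Hou, "Consensus of multi-agent system via constrained invariant set of a class of unstable system," arXiv:2009.06236, 2020.

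[8] Q. Fang, M. Diagne, and Y. Zhu, "When classical predictors fail: An exact network outflow predictor for heterogeneous multi-agent systems with communication delays," arXiv:2512.24735.

[9] U. Maeder and M. Morari, "Offset-free reference tracking with model predictive control," *Automatica*, vol. 46, 2010.

[10] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[11] S. Han, B. Hou, Y. Zhang, X. Shi, and X. Zhao, "Model predictive control for tracking bounded references with arbitrary dynamics," arXiv:2503.20490, 2025.

[12] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[13] S. L. de Oliveira Kothare and M. Morari, "Contractive model predictive control for constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

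[14] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Math. USSR-Sbornik*, vol. 37, pp. 535–557, 1980.

[15] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, pp. 558–565, 1978.

[16] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[17] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[18] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, 1984.

[19] N. M. Freris, S. R. Graham, and P. R. Kumar, "Fundamental limits on synchronizing clocks over networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.
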